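\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ld}{\mathcal{L}}
\newcommand{\ud}{\mathcal{U}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rub}{R_{\max}}
\newcommand{\vub}{V_{\max}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\he}{\widehat{e}}
\newcommand{\hpi}{\widehat{\pi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
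\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large\textbf{Sharp Regret Bounds for\\ Semi-pessimistic Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-pessimistic reinforcement learning (RL) imputes missing rewards by a lower confidence bound, and then learns a policy from all recorded transitions. With effective horizon $H$, coverage coefficient $B$, a Bellman complete class $\cQ$ and $n$ transitions, its known regret bound charges $H^3\sqrt{B\ln|\cQ|/n}$ for the unknown dynamics, up to logarithms. The best general offline methods have $H^2$ in place of $H^3$, which is optimal for tuples drawn from an arbitrary distribution. We show that trajectory data allow a faster rate, and we determine that rate. For trajectories of length $T$ and large $n$, the minimax cost of the unknown dynamics is, up to absolute constants,
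\[
H^2\sqrt{\frac{B\ln|\cQ|}{n}\,\min\Big\{1,\frac{B}{\min(T,H)}\Big\}}.
\]
Long trajectories with bounded coverage thus give the tabular order $H^{3/2}$, without a simulator, a transition model or a variance model. Our method adds sign tests to the squared Bellman loss, and we prove that the squared loss alone misses this rate. We also remove a factor $H$ from the cost of reward estimation, and we correct the cost of using confidence bounds that hold only pointwise.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy using only data that were recorded in advance. In many applications the states and actions are logged continuously, whereas rewards are measured rarely. The data then consist of a small labeled part and a large unlabeled part. \citet{zhu2025} proposed the semi-pessimistic principle for this situation: replace the reward by a lower confidence bound, and run a standard RL algorithm on the pooled data. The labeled data need to cover only the optimal policy, provided that the pooled data cover all policies.

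Their motivating application is adaptive deep brain stimulation, where a neural signal is recorded every second and a symptom score every two minutes. Two features of such data motivate our work. Frequent decisions call for a long effective horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, so the power of $H$ in a regret bound matters. Also, the transitions come from long trajectories. The existing analysis treats this as a nuisance and pays a logarithmic factor for temporal dependence. We show that it can instead save a factor $H$ in sample size.

Much is known about the role of the horizon under Bellman completeness and full coverage. Fitted Q-iteration (FQI), which underlies the main theorem of \citet{zhu2025}, has regret of order $H^3/\sqrt n$ \citep{chen2019}. Minimizing a debiased squared Bellman error \citep{antos2008} gives $H^2/\sqrt n$ \citep{xie2020}. Recently, \citet{xi2026} proved that the first rate is tight for FQI, and that no offline method beats the second when tuples are drawn independently from an arbitrary distribution. They also obtained $H^{3/2}/\sqrt n$, up to logarithms, for a learner that can query a simulator repeatedly. Without a simulator, gains of this kind have relied on more structure, such as a tabular model \citep{li2024}, a linear model in which conditional variances can be estimated \citep{yin2022}, or a class of transition models \citep{wang2024}. For policy evaluation without completeness, trajectories are no more useful than tuples in the worst case \citep{jia2024}. To our knowledge, their value under completeness has not been determined.

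In this article, we answer this question and use the answer to sharpen the theory of semi-pessimistic RL. First, we give a model-free algorithm whose regret improves the main theorem of \citet{zhu2025}, with no additional modeling assumption. The reward estimation term falls from order $H^2$ to $H$. The transition term falls from $H^3$ to $H^2$ in general, and to $H^{3/2}$ for long trajectories with bounded coverage. Second, we prove a lower bound that matches the transition term jointly in the horizon, the trajectory length, the coverage coefficient, the size of the class and the sample size. It shows that the required sample size is \emph{quadratic} in the coverage coefficient until this coefficient reaches $\min(T,H)$, and linear afterwards. Third, we show that the gain needs a new estimator, since squared Bellman error minimization stays at $H^2$ even on one stationary trajectory. Finally, we show by example that the term for pointwise confidence bounds in \citet{zhu2025} is too small to be valid, and we give its correct order.

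Section~\ref{sec:setup} describes the setting and the existing guarantee. Section~\ref{sec:method} presents the method, Section~\ref{sec:regret} contains the upper and lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Problem Setup and Semi-pessimistic Principle}\label{sec:setup}

\subsection{Problem setup}

Consider a Markov decision process (MDP) with a countable state space $\mathcal S$, a finite action space $\mathcal A$, mean reward $R$, transition function $\cP$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho_0$. A policy $\pi$ maps each state to a distribution over actions. Its visitation distribution and its value are
\[
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\prob^\pi(S_t=s,A_t=a),\qquad J(\pi)=H\,\E_{d^\pi}R,
\]
where $S_0\sim\rho_0$. We fix an optimal policy $\pi^*$. For functions $Q$ and $f$ on $\mathcal S\times\mathcal A$, write
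\[
V_Q(s)=\max_aQ(s,a),\qquad \cP V(s,a)=\sum_{s'}\cP(s'|s,a)V(s'),\qquad \cB_fQ=f+\gamma\cP V_Q .
\]

The labeled data $\ld$ and the unlabeled data $\ud$ together contain $n$ triples $(S_i,A_i,S_i')$, and rewards are recorded only in $\ld$. Put $X_i=(S_i,A_i)$ and $\cd=\ld\cup\ud$. The data follow the MDP in the usual sense: given $X_i$ and the first $i-1$ triples, $S_i'$ has law $\cP(\cdot|X_i)$. This includes independent tuples, and trajectories listed one after another in time order. Let $d_\cd$ be the average of the laws of $X_1,\dots,X_n$, and let $d_\ld$ be the same average over the labeled indices. We write $\|f\|_d=(\E_df^2)^{1/2}$.

\subsection{The existing guarantee and current challenges}

Let $\hR$ be a pessimistic reward estimate that takes values in a finite class $\mathcal F$, and that exceeds $R$ at any given pair with probability at most $\alpha$. \citet{zhu2025} run $K$ steps of FQI over a finite class $\cQ$ with reward $\hR$. Let $\rub$ bound the rewards and put $\vub=H\rub$. Their Theorem~1 states the regret bound
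\begin{equation}\label{eq:old}
\begin{split}
2\gamma^KH\vub&+2\alpha H\vub+cH^2\sqrt{B_\ld^*}\,\|R-\hR\|_{d_\ld}\\
&+cH^2\vub\sqrt{\frac{B_\cd\ln(n)\ln(n|\mathcal F||\cQ|)}{n}},
\end{split}
\end{equation}
where $B_\ld^*$ and $B_\cd$ are the coverage coefficients in Assumption~\ref{as:cov} below. In their proof, $c$ is proportional to $\{\inf_s\rho_0(s)\}^{-1/2}$, which is at least $|\mathcal S|^{1/2}$.

One factor of $H$ in the last two terms can be removed with known tools \citep{xie2020}. Going further is harder. A Bellman target may have variance of order $\vub^2$, and completeness says nothing about where this happens. In a large state space no pair need be seen twice, so the learner cannot identify the noisy pairs and give them less weight. This is the mechanism behind the lower bound of \citet{xi2026}.

\section{Semi-pessimistic learning with sign tests}\label{sec:method}

\subsection{Our proposal: key idea}

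We make no attempt to locate the noisy pairs. Instead we show that they are rare in trajectory data. If $Q$ nearly solves the Bellman optimality equation, then $V_Q$ can increase in expectation by only about $\rub$ per step, \emph{whichever action is taken}. A bounded process with so little upward drift cannot make large jumps often. Along a long trajectory of any behavior policy, the target variance therefore averages to order $\vub^2/H$.

Least squares does not benefit from a small average variance, because it weights each observation by the difference between two candidates, and this difference may be largest at the noisy pairs. Weighting by the \emph{sign} of the difference avoids the problem. It controls the Bellman residual in $L^1$, at a rate set by the average variance. Passing from $d_\cd$ to $d^\pi$ costs a factor $B_\cd$ in $L^1$ and only $\sqrt{B_\cd}$ in $L^2$, so we use both losses. Our lower bound shows that the better of the two guarantees is optimal.

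Sign tests go back to minimum distance estimation \citep{yatracos1985}. In supervised learning, \citet{foster2021} showed that least squares can fail to exploit low noise, and \citet{lijun2025} obtained $L^1$ bounds that scale with the average variance by a betting loss.

\subsection{Coverage and balance conditions}

We keep the two basic conditions of \citet{zhu2025}.

\begin{assumption}[Semi-coverage]\label{as:cov}
The coefficients $B_\ld^*=\sup_{s,a}d^{\pi^*}(s,a)/d_\ld(s,a)$ and $B_\cd=\sup_{\pi,s,a}d^\pi(s,a)/d_\cd(s,a)$ are finite, with $0/0=0$.
\end{assumption}

\begin{assumption}[Pointwise uncertainty quantification]\label{as:uq}
For each $(s,a)$, we have $\prob\{\hR(s,a)>R(s,a)\}\le\alpha$.
\end{assumption}

The estimate $\hR$ may depend on all of the data. To describe what trajectories contribute, we define the \emph{imbalance} of a state-action distribution $\mu$ as the total variation distance between the laws of the current and the next state,
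\[
\imb(\mu)=\frac12\sum_{s'}\Big|\sum_{s,a}\mu(s,a)\cP(s'|s,a)-\sum_a\mu(s',a)\Big|.
\]

\begin{assumption}[Balance]\label{as:bal}
The learner is given $m\in[1,H]$ with $\imb(d_\cd)\le1/m$.
\end{assumption}

This condition excludes no dataset, since $m=1$ is always valid. Larger values can be read off the design.

\begin{lemma}\label{lem:bal}
(a) If the data consist of $N$ trajectories, with average length $T=n/N$, then $m=\min(T,H)$ is valid, whatever the behavior policies and starting states. (b) If $\mu$ is a stationary distribution of some policy, or a discounted visitation distribution from some initial law, then $\imb(\mu)\le1/H$.
\end{lemma}

The next lemma makes the key idea precise. Let $\sigma_Q^2(s,a)=\Var_{S'\sim\cP(\cdot|s,a)}V_Q(S')$.

\begin{lemma}\label{lem:var}
Let $|f|\le\rub$, $|Q|\le\vub$ and $1\le m\le H$. If $\imb(\mu)\le1/m$, then
\[
\E_\mu\sigma_Q^2\le\frac{12\vub^2}{m}+4\vub\,\E_\mu|Q-\cB_fQ| .
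\]
\end{lemma}

For $\mu=d^\pi$, this is a form of the total variance argument \citep{azar2013}, and a version with the residual term appears in \citet[eq.~(14)]{xi2026}. We need it for the \emph{data} distribution, which is the only distribution an offline learner can average over.

\subsection{The algorithm}

Let $\cQ$ be a class of candidate Q-functions, and let $\cG\supseteq\cQ$ be a class for their Bellman updates. For $Q\in\cQ$, set $Y_i(Q)=\hR(X_i)+\gamma V_Q(S_i')$ and
\begin{align}
\Lambda_1(Q)&=\max_{G\in\cG}\frac1n\sum_{i=1}^n\sgn\{Q(X_i)-G(X_i)\}\,\{Q(X_i)-Y_i(Q)\},\label{eq:L1}\\
\Lambda_2(Q)&=\max_{G\in\cG}\frac1n\sum_{i=1}^n\Big[\{Q(X_i)-Y_i(Q)\}^2-\{G(X_i)-Y_i(Q)\}^2\Big],\label{eq:L2}
\end{align}
with $\sgn(0)=0$. Taking $G=Q$ shows that both are nonnegative. The loss $\Lambda_2$ is that of \citet{antos2008}. Algorithm~\ref{alg} combines the two. It does not use the coverage coefficients, the mixing rate or $\rho_0$.

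\begin{algorithm}[ht]
\caption{Semi-pessimistic learning with sign tests}\label{alg}
\begin{algorithmic}[1]
\STATE Take as input a pessimistic reward $\hR$, the classes $\cQ\subseteq\cG$, and the number $m$.
\STATE Using $\ld\cup\ud$, compute $\hQ\in\argmin_{Q\in\cQ}\{m\Lambda_1(Q)^2+\Lambda_2(Q)\}$.
\STATE Return a policy $\hpi$ that is greedy for $\hQ$.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

\subsection{Regularity conditions}

\begin{assumption}[Boundedness]\label{as:bdd}
The functions $|R|$ and $|\hR|$ are at most $\rub$.
\end{assumption}

\begin{assumption}[Finite classes and completeness]\label{as:comp}
The classes $\cQ\subseteq\cG$ are finite, nonrandom and uniformly bounded by $\vub$. Almost surely, $\cB_{\hR}$ maps $\cQ$ into $\cG$ and has its fixed point in $\cQ$.
\end{assumption}

The conditions of \citet{zhu2025} imply Assumption~\ref{as:comp} with $\cG=\cQ$, because a finite set that is closed under a contraction contains its fixed point. We write $\iota=\ln(2|\cG|)$.

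To measure dependence, let $\beta(k)$ be the maximum over $i\le n-k$ of the total variation distance between the law of $((X_1,\dots,X_i),X_{i+k})$ and the product of its two marginals. Set $\beta(n)=0$ and
\[
q=\min\{k\ge1:\beta(k)\le n^{-2}\}.
\]
Thus $q=1$ for independent tuples, and $q\le T$ for independent trajectories of length $T$. Under the exponential $\beta$-mixing condition of \citet{zhu2025}, $q=O(\ln n)$. We do not assume stationarity.

\subsection{Main theorems}

\begin{theorem}[Regret of the model-free algorithm]\label{thm:mf}
Under Assumptions~\ref{as:cov} to \ref{as:comp}, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\begin{split}
\E[J(\pi^*)-J(\hpi)]\le{}&2\alpha B_\cd\vub+H\sqrt{B_\ld^*}\;\E\|R-\hR\|_{d_\ld}\\
&+c_1H\vub\sqrt{\frac{B_\cd\,\iota}{n}\min\Big(1,\frac{B_\cd}{m}\Big)}+c_1H\vub\frac{B_\cd\,q\,\iota}{n},
\end{split}
\end{equation}
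where $c_1$ is an absolute constant.
\end{theorem}

We compare the four terms with \eqref{eq:old} in turn.

The first term is the cost of pointwise confidence bounds. It has $B_\cd$ where \eqref{eq:old} has $H$. Proposition~\ref{prop:rew} below shows that this change is necessary. For bounds whose width grows like $\sqrt{\ln(1/\alpha)}$, dividing $\alpha$ by $B_\cd$ costs only a logarithmic factor.

The second term is the reward estimation error. It is smaller than before by a factor $H$, and it still requires the labeled data to cover only $\pi^*$.

The third term is the leading cost of the unknown dynamics. It is smaller than before by a factor of order at least $H\max\{1,\sqrt{m/B_\cd}\}$, and it contains neither $\ln n$ nor $|\mathcal F|$. When the average trajectory length is at least $H$, it is at most $c_1\rub H^{3/2}B_\cd\sqrt{\iota/n}$.

The fourth term is the only one affected by temporal dependence. Under exponential mixing it is of order $\ln(n)/n$, and it is dominated by the last term of \eqref{eq:old} whenever that term is below $\vub$.

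There is no initialization bias, and no constant depends on the state space. Since the algorithm does not use $\rho_0$, the theorem holds for every initial distribution, with the coverage coefficients computed from that distribution.

Lemma~\ref{lem:var} also improves the model-based theorem of \citet{zhu2025}. For an estimated transition function $\widehat\cP$, let $\mathrm{TV}(s,a)$ be the total variation distance between $\widehat\cP(\cdot|s,a)$ and $\cP(\cdot|s,a)$, and let $h^2(s,a)=\sum_{s'}\{\widehat\cP(s'|s,a)^{1/2}-\cP(s'|s,a)^{1/2}\}^2$.

\begin{theorem}[Regret of the model-based algorithm]\label{thm:mb}
Let $\hpi$ be greedy for the optimal Q-function of the model $(\hR,\widehat\cP)$. Under Assumptions~\ref{as:cov}, \ref{as:uq} and \ref{as:bdd}, $\E[J(\pi^*)-J(\hpi)]$ is at most
\[
2\alpha B_\cd\vub+H\sqrt{B_\ld^*}\;\E\|R-\hR\|_{d_\ld}+\vub\sqrt{B_\cd}\;\E\min\big\{4H\|\mathrm{TV}\|_{d_\cd},\,68\sqrt H\|h\|_{d_\cd}\big\}.
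\]
\end{theorem}

The earlier transition term was of order $H^2\vub\sqrt{B_\cd}\|\mathrm{TV}\|_{d_\cd}$. The Hellinger bound is a plug-in counterpart of results of \citet{wang2024}, and we include it mainly for contrast. With a transition model, the order $H^{3/2}$ comes with $\sqrt{B_\cd}$ and needs no balance. One might therefore suspect that the extra factor $\sqrt{B_\cd}$ in Theorem~\ref{thm:mf}, or its dependence on $m$, is an artifact. The next theorem shows that neither is.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $\gamma\in[1/2,1)$ and $B\ge12$, let $\ell,T,n$ be positive integers, and put $m=\min(T,H)$. There is a finite family of finite MDPs with three actions and the following properties. Its members share a deterministic reward function, an initial distribution $\rho_0$ of full support, a behavior policy, and a class $\cQ$ of size $2^\ell$ that is bounded by $\vub$ and closed under the Bellman operator of every member. Consider either of two designs:
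\begin{enumerate}
\item[(i)] $n/T$ independent behavior trajectories of length $T$ started from $\rho_0$, where $T$ divides $n$;
\item[(ii)] $n$ independent tuples from the average state-action law of such a trajectory.
\end{enumerate}
Every member has $B_\cd\le B$, $\imb(d_\cd)\le1/T$ and $\beta(k)\le\gamma^k$. Every learner, even one that knows the family and the reward function, has on some member
\begin{equation}\label{eq:lb}
\E[J(\pi^*)-J(\hpi)]\ge c_2\vub\min\bigg\{1,\;H\sqrt{\frac{B\ell}{n}\min\Big(1,\frac Bm\Big)}\bigg\},
\end{equation}
where $c_2>0$ is an absolute constant.
\end{theorem}

The case $T=n$ is a single ergodic trajectory. The construction borrows two devices from \citet{xi2026}: states with a hidden exit rate, and candidate Q-functions that share one value function. Hiding a partition in a large state space is also central to \citet{foster2022}. We add restarts and a waiting action, and we tune the hidden rate to $B/m$. This keeps the data balanced, and prevents the learner from inferring the rate by following a trajectory.

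\begin{corollary}[Minimax rate]\label{cor}
Let $\gamma,B,\ell,T,m$ be as in Theorem~\ref{thm:lb}. Consider all problems with a known reward bounded by $\rub$, with $B_\cd\le B$ and $\beta(k)\le\gamma^k$, and with a given Bellman closed class of size $2^\ell$ bounded by $\vub$. The minimax expected regret equals the right side of \eqref{eq:lb}, up to absolute constants, in both of the following cases:
\begin{enumerate}
\item[(i)] the data are independent trajectories of length $T$, and $n\ge q_0^2\,\ell\max(B,m)$, where $q_0=\min(T,1+2H\ln n)$;
\item[(ii)] the data are independent tuples with $\imb(d_\cd)\le1/T$, and $n\ge1$ is arbitrary.
\end{enumerate}
\end{corollary}

For small $\varepsilon$, the number of transitions needed for regret $\varepsilon\vub$ is therefore of order
\[
\frac{H^2B\ell}{\varepsilon^2}\min\Big\{1,\frac{B}{\min(T,H)}\Big\}.
\]
In the worst case, trajectories shorter than $B$ are no better than separate tuples. Between lengths $B$ and $H$ the required sample size falls like $1/T$, and beyond length $H$ there is no further gain.

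We turn to the two reward terms. Call a method a \emph{pseudo labeling rule} if its output is a possibly randomized function of $\hR$ and the true $\cP$. This models semi-pessimistic learning with unlimited unlabeled data.

\begin{proposition}[Sharpness of the reward terms]\label{prop:rew}
Fix a pseudo labeling rule.
\begin{enumerate}
\item[(a)] For $B^*\ge1$ and $0<\varepsilon\le\rub/\sqrt{B^*}$, there is a one-state problem with $\alpha=0$, $B_\ld^*=B^*$ and $\|R-\hR\|_{d_\ld}=\varepsilon$ on which its expected regret is at least $H\sqrt{B^*}\varepsilon/2$.
\item[(b)] For an integer $k\ge2$ and $\alpha\in(0,1]$, there is a one-state problem satisfying Assumption~\ref{as:uq}, with $B_\ld^*=1$, $B_\cd=k$ and $\|R-\hR\|_{d_\ld}=0$, on which its expected regret is at least $\vub\min\{1,(k-1)\alpha\}/2$.
\end{enumerate}
Moreover, the bound \eqref{eq:old} can fail under the assumptions of \citet{zhu2025}.
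\end{proposition}

The failure comes from one step in their proof, where the random policy $\hpi$ is replaced by a supremum over fixed policies outside the expectation. The policy $\hpi$ depends on $\hR$, and it is drawn toward the pairs at which the confidence bound fails.

\subsection{Analytic comparison to existing solutions}

Table~\ref{tab} lists the leading cost of the unknown dynamics for methods based on a class of Q-functions. For $m=1$, Theorem~\ref{thm:mf} recovers the rate of \citet{xie2020}, and Theorem~\ref{thm:lb} extends the rate in the lower bound of \citet{xi2026} to general $B$ and $|\cQ|$. For $m>B$, our bound is below these rates by a factor $\sqrt{m/B}$. For $m=H$ and bounded $B$, a fixed dataset matches the rate they obtain with a simulator.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}\toprule
Result & Data & Regret\\\midrule
\citet{zhu2025}, upper & mixing trajectories & $H^3\sqrt{B\iota/n}$, up to logarithms\\
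\citet{xie2020}, upper & independent tuples & $H^2\sqrt{B\iota/n}$\\
\citet{xi2026}, lower & independent tuples & $H^2/\sqrt n$, for $B\le6$, $|\cQ|=2$\\
\citet{xi2026}, upper & simulator queries & $H^{3/2}\sqrt{B\iota/n}$, up to logarithms\\
This article, upper and lower & trajectories or tuples & $H^2\sqrt{\min(1,B/m)\,B\iota/n}$\\\bottomrule
\end{tabular}
\caption{Leading terms with $\rub=1$. \citet{xi2026} use a per-step coverage coefficient, and their simulator result needs only realizability.}\label{tab}
\end{table}

The improvement cannot be obtained by analyzing the existing offline algorithms more carefully.

\begin{proposition}[The squared loss is not enough]\label{prop:ls}
For each $\gamma\in[1/2,1)$ there is a sequence of problems, indexed by $n$, with four states, $\hR=R$, a Bellman closed class $\cQ=\cG$ of size two, $B_\cd\le8$, and data forming one stationary trajectory, such that
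\[
\liminf_{n\to\infty}\sqrt n\,\E[J(\pi^*)-J(\hpi)]\ge\rub H^2/120
\]
both for the greedy policy of the minimizer of $\Lambda_2$ and for FQI with any $K\ge2$. For Algorithm~\ref{alg} with $m=H$, the corresponding upper limit is $O(\rub H^{3/2})$.
\end{proposition}

\section{Discussions}\label{sec:disc}

We have determined how the length of the recorded trajectories affects the cost of unknown dynamics in semi-pessimistic RL. The result also indicates how much unlabeled data is enough. Suppose the reward error is of order $\rub/\sqrt{n_\ld}$, where $n_\ld$ is the number of labels, and treat the coverage coefficients and $\iota$ as constants. The third term of \eqref{eq:main} then falls below the second once $n/n_\ld$ is of order $H^2/m$. This is $H^2$ transitions per label for arbitrary tuples, and $H$ for long trajectories.

Several limitations remain. Algorithm~\ref{alg} compares all pairs in $\cQ\times\cG$, so it is more demanding than FQI, and we have not studied it numerically. For dependent data, we do not claim that the last term of \eqref{eq:main} is optimal. Proposition~\ref{prop:rew} concerns methods that see the labels only through $\hR$, whereas Theorem~\ref{thm:lb} applies to all learners. Finally, we retain full coverage by the pooled data. Some condition beyond coverage of $\pi^*$ is needed, as realizability and Bellman completeness do not suffice under partial coverage \citep{liu2026}.

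\begin{thebibliography}{99}\small

\bibitem[Antos et al.(2008)]{antos2008} Antos, A., C. Szepesv\'ari, and R. Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning} 71, 89--129.

\bibitem[Azar et al.(2013)]{azar2013} Azar, M. G., R. Munos, and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 325--349.

\bibitem[Chen and Jiang(2019)]{chen2019} Chen, J. and N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. In \emph{ICML}.

\bibitem[Foster and Krishnamurthy(2021)]{foster2021} Foster, D. J. and A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In \emph{NeurIPS}.

\bibitem[Foster et al.(2022)]{foster2022} Foster, D. J., A. Krishnamurthy, D. Simchi-Levi, and Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}. arXiv:2111.10919.

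\bibitem[Jia et al.(2024)]{jia2024} Jia, Z., A. Rakhlin, A. Sekhari, and C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

\bibitem[Li et al.(2024)]{li2024} Li, G., L. Shi, Y. Chen, Y. Chi, and Y. Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics} 52, 233--260.

\bibitem[Li and Jun(2025)]{lijun2025} Li, Y. and K.-S. Jun (2025). Second-order bounds for $[0,1]$-valued regression via betting loss. arXiv:2507.12584.

\bibitem[Liu et al.(2026)]{liu2026} Liu, H., B. Snyder, and C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

\bibitem[Wang et al.(2024)]{wang2024} Wang, Z., D. Zhou, J. C. S. Lui, and W. Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

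\bibitem[Xi and Xie(2026)]{xi2026} Xi, S. and T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

\bibitem[Xie and Jiang(2020)]{xie2020} Xie, T. and N. Jiang (2020). $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. In \emph{UAI}.

\bibitem[Yatracos(1985)]{yatracos1985} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.

\bibitem[Yin et al.(2022)]{yin2022} Yin, M., Y. Duan, M. Wang, and Y.-X. Wang (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. In \emph{ICLR}.

\bibitem[Zhu et al.(2025)]{zhu2025} Zhu, J., X. Zhou, J. Yao, G. Aminian, O. Rivasplata, S. Little, L. Li, and C. Shi (2025). Semi-pessimistic reinforcement learning. arXiv:2505.19002.

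\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Notations}

By scaling we take $\rub=1$, so that $\vub=H$. We write $\En$ for the average over the $n$ triples, and $J_f(\pi)=H\E_{d^\pi}f$. The state marginal of a state-action distribution $d$ is denoted by $d(s)$. Every visitation distribution satisfies the flow equation
\begin{equation}\label{eq:flow}
d^\pi(s')=(1-\gamma)\rho_0(s')+\gamma\sum_{s,a}d^\pi(s,a)\cP(s'|s,a).
\end{equation}
Let $Q$ and $f$ be bounded, and put $e=Q-\cB_fQ$. Then $f=(V_Q-\gamma\cP V_Q)-(V_Q-Q)-e$, and \eqref{eq:flow} gives the telescoping identity used by \citet{xie2020},
\begin{equation}\label{eq:tel}
J_f(\pi)=\E_{\rho_0}V_Q-H\,\E_{d^\pi}(V_Q-Q)-H\,\E_{d^\pi}e .
\end{equation}
The function $V_Q-Q$ is nonnegative, and it vanishes at the actions of a greedy policy $\pi_Q$. Hence
\begin{equation}\label{eq:greedy}
J_f(\pi^*)-J_f(\pi_Q)\le2H\sup_\pi\E_{d^\pi}|Q-\cB_fQ| .
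\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:bal} and \ref{lem:var}}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
(a) Within a trajectory, $S_i'=S_{i+1}$. So for any set $C$ of states, the sum $\sum_i\{\ind(S_i'\in C)-\ind(S_i\in C)\}$ telescopes and has absolute value at most $N$. Taking expectations and dividing by $n$ gives $\imb(d_\cd)\le N/n$.

(b) A stationary distribution has imbalance zero. For a visitation distribution with initial law $\rho$, let $\nu$ and $\nu'$ be the laws of the current and the next state. The flow equation gives $\nu-\nu'=(1-\gamma)(\rho-\nu')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $e=Q-\cB_fQ$ and $W=H-V_Q$, so that $0\le W\le2H$. At every pair $(s,a)$,
\[
W(s)\le H-Q(s,a)=1-f+\gamma\cP W-e\le\cP W+2+|e| .
\]
Since $0\le W(s)+\cP W\le4H$, it follows that $W(s)^2-(\cP W)^2\le4H(2+|e|)$. Therefore
\[
\sigma_Q^2=\cP(W^2)-(\cP W)^2\le\cP(W^2)-W(s)^2+8H+4H|e| .
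\]
As $0\le W^2\le4H^2$, the $\mu$-mean of $\cP(W^2)-W(s)^2$ is at most $4H^2\imb(\mu)\le4H^2/m$. Finally, $8H\le8H^2/m$.
\end{proof}

\subsection{Two auxiliary lemmas}

The first lemma is a standard blocking argument. The second bounds the Bellman residual of $\hQ$.

\begin{lemma}\label{lem:mix}
On an extension of the probability space there is an event $\mathcal C$, with $\prob(\mathcal C^c)\le1/n$, that has the following property. For every fixed $\varphi:\mathcal S\times\mathcal A\to[0,1]$ and $x>0$, each of the events
\[
\mathcal C\cap\{\En\varphi>2\E_{d_\cd}\varphi+qx/n\},\qquad\mathcal C\cap\{\E_{d_\cd}\varphi>2\En\varphi+2qx/n\}
\]
has probability at most $\exp(-x)$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into its $q$ residue classes modulo $q$. By induction, the law of $(X_i)_{i\in I}$ in a class $I$ is within total variation $|I|\beta(q)$ of the product of its marginals. Apply a maximal coupling in each class. This gives variables $\widetilde X_i$ that have the same marginals as $X_i$ and are independent within each class, such that $\mathcal C=\{\widetilde X_i=X_i\text{ for all }i\}$ fails with probability at most $n\beta(q)\le1/n$.

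For $U\in[0,1]$, convexity gives $\E\exp(U)\le\exp(2\E U)$ and $\E\exp(-U)\le\exp(-\E U/2)$. Let $\xi_i=\varphi(\widetilde X_i)-2\E\varphi(X_i)$ for all $i$, or let $\xi_i=\E\varphi(X_i)/2-\varphi(\widetilde X_i)$ for all $i$. In both cases $\E\exp(\sum_{i\in I}\xi_i)\le1$ for each class. By H\"older's inequality, $\E\exp(q^{-1}\sum_{i=1}^n\xi_i)\le1$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:res}
Suppose the assumptions of Theorem~\ref{thm:mf} hold. Let $\he=\hQ-\cB_{\hR}\hQ$, $Z=\sup_\pi\E_{d^\pi}|\he|$ and
\[
\psi(x)=250H\sqrt{\frac{B_\cd x}{n}\min\Big(1,\frac{B_\cd}m\Big)}+650H\frac{B_\cd qx}{n}.
\]
Then $\prob(\mathcal C\cap\{Z>\psi(x)\})\le7|\cG|^2\exp(-x)$ for every $x>0$.
\end{lemma}

\begin{proof}
Write $\mu=d_\cd$, $B=B_\cd$ and $\epsilon=x/n$. Define the nonrandom numbers
\[
\lambda=\frac1H\min\Big(\frac1{64},\sqrt{m\epsilon}\Big),\qquad r=25H\sqrt{\epsilon/m}+65Hq\epsilon,\qquad\tau=\sqrt{Bm}\,r .
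\]
Note that $mr^2\ge625H^2\epsilon$.

\emph{Step 1: concentration.} Fix $(Q,G)\in\cQ\times\cG$. Put $u=Q-G$ and $\zeta_i=\gamma\{V_Q(S_i')-\cP V_Q(X_i)\}$. Given $X_i$ and the earlier triples, $\zeta_i$ has mean zero, has variance at most $\sigma_Q^2(X_i)$, and lies in an interval of length $2H$. Consider the inequalities
\begin{align}
|\En(u\zeta)|&\le\tfrac14\En u^2+2H^2\epsilon,\label{eq:c1}\\
|\En\{\sgn(u)\zeta\}|&\le\lambda\En\sigma_Q^2+\epsilon/\lambda,\label{eq:c2}\\
\En\sigma_Q^2&\le2\E_\mu\sigma_Q^2+H^2q\epsilon,\label{eq:c3}\\
\E_\mu|u|&\le2\En|u|+4Hq\epsilon,\label{eq:c4}\\
\E_\mu(|u|-\tau)_+&\le2\En(|u|-\tau)_++4Hq\epsilon.\label{eq:c5}
\end{align}
By Hoeffding's lemma and successive conditioning, $\exp\sum_i\{\pm t\,u(X_i)\zeta_i-t^2H^2u(X_i)^2/2\}$ has mean at most one. Taking $t=1/(2H^2)$ shows that \eqref{eq:c1} fails with probability at most $2\exp(-x)$. Since $|\lambda\zeta_i|\le1$, and $\exp(y)\le1+y+y^2$ for $|y|\le1$, the variable $\exp\sum_i[\pm\lambda\sgn\{u(X_i)\}\zeta_i-\lambda^2\sigma_Q^2(X_i)]$ also has mean at most one. So \eqref{eq:c2} fails with probability at most $2\exp(-x)$. Lemma~\ref{lem:mix} applies to \eqref{eq:c3}--\eqref{eq:c5}, because $\sigma_Q^2\le H^2$ and $|u|\le2H$.

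Thus, on $\mathcal C$ and outside an event of probability $7|\cG|^2\exp(-x)$, all five inequalities hold for all pairs $(Q,G)$. None of them involves $\hR$. The rest of the argument is deterministic, so the dependence of $\hR$ on the data plays no role.

Let $e_Q=Q-\cB_{\hR}Q$, and note that $Q(X_i)-Y_i(Q)=e_Q(X_i)-\zeta_i$. Combine \eqref{eq:c2}, \eqref{eq:c3} and Lemma~\ref{lem:var}, and use $\epsilon/\lambda\le64H\epsilon+H\sqrt{\epsilon/m}$. For every pair $(Q,G)$, this gives
\begin{equation}\label{eq:sign}
|\En\{\sgn(u)\zeta\}|\le\lambda\Big(\frac{24H^2}m+8H\E_\mu|e_Q|+H^2q\epsilon\Big)+\frac\epsilon\lambda\le\frac18\E_\mu|e_Q|+r .
\end{equation}

\emph{Step 2: the minimum of the criterion.} Let $Q_0\in\cQ$ be the fixed point of $\cB_{\hR}$, so that $e_{Q_0}=0$. By \eqref{eq:sign}, $\Lambda_1(Q_0)\le r$. By \eqref{eq:c1},
\[
\Lambda_2(Q_0)=\max_{G\in\cG}\{-\En u^2-2\En(u\zeta)\}\le4H^2\epsilon\le mr^2 .
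\]
Hence $m\Lambda_1(\hQ)^2+\Lambda_2(\hQ)\le2mr^2$. In particular, $\Lambda_1(\hQ)\le2r$ and $\Lambda_2(\hQ)\le2mr^2$. From now on take $Q=\hQ$ and $G=\cB_{\hR}\hQ\in\cG$, so that $u=\he$.

\emph{Step 3: the case $B\le m$.} By \eqref{eq:L1}, $\En|\he|-\En\{\sgn(\he)\zeta\}\le2r$. So \eqref{eq:sign} gives $\En|\he|\le3r+\E_\mu|\he|/8$. By \eqref{eq:c4} and $4Hq\epsilon\le r$, we obtain $\E_\mu|\he|\le7r+\E_\mu|\he|/4$, and hence $\E_\mu|\he|\le10r$. Since $d^\pi\le B\mu$, we have $Z\le10Br$, which equals $\psi(x)$ when $B\le m$.

\emph{Step 4: the case $B>m$.} By \eqref{eq:L2} and \eqref{eq:c1},
\[
2mr^2\ge\En\he^{\,2}-2\En(\he\zeta)\ge\tfrac12\En\he^{\,2}-4H^2\epsilon,
\]
so $\En\he^{\,2}\le5mr^2$. Now use $d^\pi\le B\mu$, then \eqref{eq:c5} and the inequality $(|y|-\tau)_+\le y^2/(4\tau)$:
\[
Z\le\tau+B\,\E_\mu(|\he|-\tau)_+\le\tau+\frac{5Bmr^2}{2\tau}+4BHq\epsilon=\frac72\tau+4BHq\epsilon .
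\]
Since $m<B$, we have $\tau\le25H\sqrt{B\epsilon}+65HBq\epsilon$. Therefore $Z\le\psi(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mf}}

\begin{proof}
Decompose the regret as
\begin{equation}\label{eq:dec}
J(\pi^*)-J(\hpi)=H\,\E_{d^{\hpi}}(\hR-R)+H\,\E_{d^{\pi^*}}(R-\hR)+\{J_{\hR}(\pi^*)-J_{\hR}(\hpi)\}.
\end{equation}
For every realization of the data, the first term is at most $2HB_\cd\,\E_{d_\cd}\ind(\hR>R)$. The distribution $d_\cd$ is nonrandom, so Assumption~\ref{as:uq} bounds the mean of this quantity by $2HB_\cd\alpha$. The second term is at most $H\|R-\hR\|_{d^{\pi^*}}\le H\sqrt{B_\ld^*}\|R-\hR\|_{d_\ld}$. By \eqref{eq:greedy}, the third is at most $2HZ$.

The function $\psi$ is a concave increasing bijection of $[0,\infty)$. Integrating the tail bound in Lemma~\ref{lem:res} gives $\E\psi^{-1}(Z\ind_{\mathcal C})\le\ln(7|\cG|^2)+1\le5\iota$. By Jensen's inequality and $Z\le2H$, we get $\E Z\le\psi(5\iota)+2H/n$. Since $B_\cd\ge1$ and $q\ge1$, the contribution of $2H/n$ is absorbed by the last term of \eqref{eq:main}.
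\end{proof}

\subsection{Proof of Theorem~\ref{thm:mb}}

\begin{proof}
The first two terms of \eqref{eq:dec} are bounded as before. Let $Q$ be the optimal Q-function of $(\hR,\widehat\cP)$. Then $|Q|\le H$ and $e=Q-\cB_{\hR}Q=\gamma(\widehat\cP-\cP)V_Q$. Since $|e|\le2H\,\mathrm{TV}$, \eqref{eq:greedy} bounds the third term of \eqref{eq:dec} by $4H^2\sqrt{B_\cd}\|\mathrm{TV}\|_{d_\cd}$.

For the other bound, write $\widehat\cP-\cP=2\cP^{1/2}(\widehat\cP^{1/2}-\cP^{1/2})+(\widehat\cP^{1/2}-\cP^{1/2})^2$, and sum against the centered function $V_Q(s')-\cP V_Q(s,a)$. The Cauchy--Schwarz inequality gives $|e|\le2\sigma_Qh+2Hh^2$. Fix $\pi$, and put $y=\E_{d^\pi}|e|$ and $w=\sqrt{HB_\cd}\|h\|_{d_\cd}$, so that $H\E_{d^\pi}h^2\le w^2$. By Lemma~\ref{lem:bal}(b), Lemma~\ref{lem:var} applies to $d^\pi$ with $m=H$. Hence
\[
y\le2w\sqrt{12+4y}+2w^2\le7w+y/2+10w^2,
\]
that is, $y\le14w+20w^2$. The third term of \eqref{eq:dec} is therefore at most $2H\min(1,14w+20w^2)\le68Hw$.
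\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
\emph{Step 1: the family.} Set $b=B/8\ge3/2$, $M=8(2n+1)^2$, $\bar H=1/(1-\gamma^2)$, and
\[
p_0=\frac1{4H},\qquad p_1=\frac14\min\Big(1,\frac bm\Big),\qquad\eta=\min\bigg\{\frac1{8H},\sqrt{\frac{\ell bp_1}{32n}}\bigg\},\qquad\Delta=\gamma^2\bar H\eta .
\]
Then $2\eta\le p_0\le p_1\le1/4$ and $H\eta/6\le\Delta\le1/8$.

The states are $s_+$, $s_-$, and $\ell$ groups of $2M$ states each. The actions are $-1,0,1$. The distribution $\rho_0$ gives mass $1/4$ to each of $s_\pm$, and is uniform on the other states. The reward is $\pm1$ at $s_\pm$ and $-\Delta$ elsewhere. In every state, the behavior policy plays each of $\pm1$ with probability $1/(2b)$, and plays $0$ otherwise. Every action thus has probability at least $1/(2b)$.

A member of the family is given by $\theta\in\{-1,1\}^\ell$ and a partition of each group into a \emph{slow cell} and a \emph{fast cell}, both of size $M$. Its transition function is $\cP=(1-\gamma)\rho_0+\gamma\cP^0$, and we call a draw from the first component a \emph{restart}. Under $\cP^0$, the states $s_\pm$ are absorbing. Let $s$ lie in a cell of group $j$, and let $p=p_0$ if the cell is slow and $p=p_1$ if it is fast. Then
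\[
\cP^0(s_\pm|s,a)=\tfrac12(|a|p\pm\theta_ja\eta),
\]
and the remaining probability is spread uniformly over the cell of $s$.

Define $Q_\theta(s_\pm,a)=\pm\bar H$, and $Q_\theta(s,a)=\Delta(\theta_ja-1)$ for $s$ in group $j$. Let $\cQ=\{Q_\theta:\theta\in\{-1,1\}^\ell\}$. All these functions have the same value function $V$, which equals $\pm\bar H$ at $s_\pm$ and zero elsewhere. Since $\E_{\rho_0}V=0$, in a member with parameter $\theta$ we have
\[
\cB_RQ=R+\gamma^2\cP^0V=Q_\theta\qquad\text{for every }Q\in\cQ .
\]
So $\cQ$ is closed, and $Q_\theta$ is the optimal Q-function, whatever the partition. A restart erases the past, so $\beta(k)\le\gamma^k$. The two designs have the same $d_\cd$, and the proof of Lemma~\ref{lem:bal}(a) gives $\imb(d_\cd)\le1/T$.

\emph{Step 2: coverage.} The distribution $\rho_0$ and every row of $\cP$ are constant on each cell. The same is therefore true of the state marginals of $d^\pi$ and $d_\cd$. Equation \eqref{eq:flow} becomes
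\begin{equation}\label{eq:flow2}
d^\pi(s')=(1-\gamma^2)\rho_0(s')+\gamma^2\sum_{s,a}d^\pi(s,a)\cP^0(s'|s,a).
\end{equation}
Under $\cP^0$, a cell $C$ cannot be entered from outside, so $d^\pi(C)\le\rho_0(C)$. A slow cell is left with probability at most $p_0\le(1-\gamma^2)/4$, so
\begin{equation}\label{eq:slow}
d^\pi(C)\ge\frac{1-\gamma^2}{1-\gamma^2+p_0}\,\rho_0(C)\ge\frac45\rho_0(C)=\frac1{5\ell}\qquad\text{for every slow cell }C .
\end{equation}
Along a behavior trajectory, let $v_t=\prob(S_t\in C)/\rho_0(C)$. Then $v_0=1$ and $v_{t+1}=1-\gamma+\gamma(1-p/b)v_t$, where $p/b\le1/(4m)$. Hence $0\le1-v_{t+1}\le\gamma(1-v_t)+1/(4m)$. This gives $1-v_t\le\min(t,H)/(4m)\le1/4$ for $t<T$, and so
\begin{equation}\label{eq:cell}
\tfrac34\rho_0(C)\le d_\cd(C)\le\rho_0(C).
\end{equation}
By induction, $\prob(S_t=s_+)$ and $\prob(S_t=s_-)$ are at least $1/4$. Thus $d^\pi(s)\le4d_\cd(s)$ at every state, and $B_\cd\le8b=B$.

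\emph{Step 3: reduction to testing.} Draw $\theta$ and the partitions independently and uniformly. Given these, draw $U_j$ uniformly from the slow cell of group $j$, independently of the data, and let $A^{(j)}\sim\hpi(\cdot|U_j)$. In group $j$ we have $V-Q_\theta\ge\Delta\,\ind(a\ne\theta_j)$. By \eqref{eq:tel} and \eqref{eq:slow}, the regret averaged over the family is at least
\begin{equation}\label{eq:assouad}
\frac{H\Delta}{5\ell}\sum_{j=1}^\ell\prob(A^{(j)}\ne\theta_j).
\end{equation}

Fix $j$. Let the \emph{coarse record} $O$ consist of the actions, the restart indicators, and the observed states, with each state other than $s_\pm$ replaced by its group number. We can generate the data and $U_j$ in three stages. First generate the actions, the restarts and the sequence of cells; their law depends only on $\theta$. Next draw an independent uniform position in $\{1,\dots,M\}$ for $U_j$ and for each visit to a cell. Here $S_i'$ and $S_{i+1}$ count as one visit when they belong to the same trajectory. Last, in each group, assign states to the pairs (cell, position) by a uniform random bijection.

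At most $2n+1$ positions are drawn. Given $\theta$ and the first stage, they are all distinct with probability at least $1-(2n+1)^2/M=7/8$. Given also that they are distinct, the states seen in each group form a uniform sample without replacement from that group. This conditional law depends only on $O$. So the joint law of $\theta$, the data and $U_j$ is within total variation $1/8$ of a law under which $(\theta,O)$ is unchanged, and the data and $U_j$ are generated from $O$ without using $\theta$.

Let $P_\theta$ be the law of $O$, and let $\theta^j$ be $\theta$ with its $j$th sign reversed. By the two-point testing bound and Pinsker's inequality,
\begin{equation}\label{eq:test}
\prob(A^{(j)}\ne\theta_j)\ge\frac12\Big\{1-\max_\theta\sqrt{\mathrm{KL}(P_\theta\|P_{\theta^j})/2}\Big\}-\frac18 .
\end{equation}

\emph{Step 4: the information in the coarse record.} We apply the chain rule for the KL divergence. The only transitions that contribute are those from group $j$ with $a\ne0$ and no restart. At such a transition, let $\bar p\ge p_0\ge2\eta$ be the conditional mean of $p$ given the coarse past. We check below that $\bar p$ does not depend on $\theta$. The next state is $s_\pm$ with probability $(\bar p\pm\theta_ja\eta)/2$, and otherwise lies in group $j$. The transition therefore contributes
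\begin{equation}\label{eq:onekl}
\eta\ln\frac{\bar p+\eta}{\bar p-\eta}\le\frac{2\eta^2}{\bar p-\eta}\le\frac{4\eta^2}{\bar p}.
\end{equation}

In design (i), cut the trajectories into episodes at the restarts. An episode starts in group $j$ with probability $1/(2\ell)$, and its cell is then slow or fast with equal probability, independently of earlier episodes. If it is still in the group after $k$ nonzero actions, the conditional probability that its cell is fast is
\[
\frac{(1-p_1)^k}{(1-p_1)^k+(1-p_0)^k}\ge\frac{(1-p_1)^k}2 .
\]
This probability is free of $\theta$, and \eqref{eq:onekl} is at most $8\eta^2(1-p_1)^{-k}/p_1$. An episode reaches age $t$ with probability at most $\gamma^t$. The actions are independent of the restarts and of the starting state, and the number $k_t$ of nonzero actions among the first $t$ is binomial with parameters $t$ and $1/b$. Hence
\[
\E(1-p_1)^{-k_t}=\Big\{1+\frac{p_1}{b(1-p_1)}\Big\}^t\le\exp\Big(\frac t{3m}\Big).
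\]
Moreover, $\sum_{t<T}\gamma^t\exp\{t/(3m)\}\le2m$. Indeed, the sum is at most $T\exp(1/3)$ if $m=T$, and at most $\sum_{t\ge0}\exp\{-2t/(3H)\}\le1+3H/2\le2H$ if $m=H$. The expected number of episodes that contain an action is at most $n/T+n/H\le2n/m$. Dropping the requirement that the episode is still in the group only increases the sum of the contributions. Since the current action is nonzero with probability $1/b$, we obtain
\[
\mathrm{KL}(P_\theta\|P_{\theta^j})\le\frac{2n}m\cdot\frac1{2\ell}\cdot2m\cdot\frac1b\cdot\frac{8\eta^2}{p_1}=\frac{16n\eta^2}{\ell bp_1}\le\frac12 .
\]

In design (ii), the masses that $d_\cd$ gives to the cells and to $s_\pm$ are free of $\theta$, because the behavior policy treats the actions $\pm1$ symmetrically. By \eqref{eq:cell}, a tuple starts in group $j$ with probability at most $1/(2\ell)$, and its cell is then fast with probability at least $3/7$. So $\bar p\ge p_1/3$, and the divergence is at most $6n\eta^2/(\ell bp_1)\le1/2$.

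In both designs, \eqref{eq:test} gives $\prob(A^{(j)}\ne\theta_j)\ge1/8$. By \eqref{eq:assouad}, some member has expected regret at least $H\Delta/40\ge H^2\eta/240$. Since $bp_1\ge B\min(1,B/m)/256$, this proves \eqref{eq:lb}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The lower bound is Theorem~\ref{thm:lb}. For the upper bound, apply Theorem~\ref{thm:mf} with $\hR=R$, $\alpha=0$ and $\cG=\cQ$, so that $\iota\le2\ell$. Put $\Psi=H\{B\ell\min(1,B/m)/n\}^{1/2}$. The regret never exceeds $2H$, so it suffices to show that $HBq\ell/n\le\Psi$ when $\Psi\le1$. This inequality is equivalent to $n\ge q^2\ell\max(B,m)$. In case (i) it holds because $q\le q_0$. In case (ii) we have $q=1$, and $\Psi\le1$ implies $n\ge H^2B\ell/m\ge HB\ell\ge\ell\max(B,m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rew}}

\begin{proof}
(a) Take two actions, $\hR=0$ and $R(a)=\sqrt{B^*}\varepsilon\,\ind(a=\theta)$. Let $d_\ld(\theta)=1/B^*$, and let the unlabeled data contain both actions. The input of the rule does not depend on $\theta$. For one of the two values of $\theta$, it therefore plays $\theta$ with expected probability at most $1/2$.

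(b) Take $k$ actions and $R(a)=\ind(a=\theta)$. Use a fixed design in which every action appears $n/k$ times, and only the tuples with action $\theta$ are labeled. Then $B_\ld^*=1$ and $B_\cd=k$. Let $p=\min\{1,(k-1)\alpha\}$. With probability $1-p$ set $\hR=R$. Otherwise set $\hR(a)=\ind(a\in\{\theta,\theta'\})$, where $\theta'$ is uniform among the other actions. Each action is overestimated with probability at most $p/(k-1)\le\alpha$, and $\|R-\hR\|_{d_\ld}=0$. Now draw $\theta$ uniformly. When $\hR$ marks two actions, each is equally likely to be $\theta$. So the average regret is at least $Hp/2$, and some $\theta$ attains this bound.

For the last claim, use the problems in (b) with $\alpha=1/(k-1)$. Let $\mathcal F$ consist of the indicators of sets of one or two actions, and let $\cQ=\{f+\gamma H:f\in\mathcal F\}$. Every $Q\in\cQ$ has maximum $H$, so $\cB_fQ=f+\gamma H\in\cQ$ for all $f\in\mathcal F$. The classes are finite, bounded and complete, and the tuples are deterministic. Hence all assumptions behind \eqref{eq:old} hold. From its second iteration on, FQI returns $\hR+\gamma H$. With ties broken in a fixed order it is therefore a pseudo labeling rule, and for some $\theta$ its expected regret is at least $H/2$ for all $n$ and $K\ge2$. As $n,K\to\infty$, the bound \eqref{eq:old} tends to $2H^2/(k-1)$, which is smaller than $H/2$ when $k>4H+1$.
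\end{proof}

\subsection{Proof of Proposition~\ref{prop:ls}}

\begin{proof}
Take the states $s_+,s_-,y,w$, the actions $\pm1$, a uniform $\rho_0$, and $\cP=(1-\gamma)\rho_0+\gamma\cP^0$. Let $\bar H=1/(1-\gamma^2)$, $\Delta=H/(6\sqrt n)$ and $\eta=\Delta/(\gamma^2\bar H)$. Under $\cP^0$, the states $s_\pm$ are absorbing, and
\[
\cP^0(s_\pm|y,a)=\tfrac12(1/H\pm a\eta),\qquad\cP^0(y|y,a)=\gamma,\qquad\cP^0(s_\pm|w,a)=\tfrac12(1\pm a\sqrt H\eta).
\]
The rewards at $s_\pm$, $y$ and $w$ are $\pm1$, $-\Delta$ and $-\sqrt H\Delta$. This is a valid problem for all large $n$. For $\theta=\pm1$, let
\[
Q_\theta(s_\pm,a)=\pm\bar H,\qquad Q_\theta(y,a)=\Delta(\theta a-1),\qquad Q_\theta(w,a)=\sqrt H\Delta(\theta a-1),
\]
and let $\cQ=\{Q_1,Q_{-1}\}$. As in the proof of Theorem~\ref{thm:lb}, both functions have the same value function $V$, and $\cB_RQ_\theta=Q_1$.

The data are one stationary trajectory of the uniform policy. The law of its state sequence does not depend on $\eta$, and its stationary distribution $\mu$ has
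\[
\mu(w)=\frac1{4H},\qquad\mu(y)=\frac1{4(1+\gamma)},\qquad\mu(s_\pm)\ge\frac14 .
\]
By \eqref{eq:flow2}, every policy has $d^\pi(w)=(1-\gamma^2)/4$ and $d^\pi(y)=(1-\gamma^2)/\{4(1-\gamma^3)\}\in[1/6,1/4]$. Hence $B_\cd\le8$. Also $\imb(d_\cd)=0$ and $\beta(k)\le\gamma^k$, so Theorem~\ref{thm:mf} gives the claim about Algorithm~\ref{alg}.

The two candidates have the same targets $Y_i=Q_1(X_i)+\zeta_i$, where $\zeta_i=\gamma\{V(S_i')-\cP V(X_i)\}$. So the minimizer of $\Lambda_2$, and every FQI iterate from the second on, is the least squares fit of these targets over $\cQ$. Write $Q_1-Q_{-1}=2\Delta\phi$, where $\phi(y,a)=a$, $\phi(w,a)=\sqrt Ha$ and $\phi(s_\pm,a)=0$. Least squares selects $Q_{-1}$ whenever
\begin{equation}\label{eq:lsfail}
\sqrt n\,\En(\phi\zeta)<-\sqrt n\,\Delta\,\En\phi^2 .
\end{equation}
By the ergodic theorem, the right side converges in probability to $-(H/6)\{\mu(y)+1/4\}$, which is at least $-H/12$. The left side is a normalized sum of uniformly bounded martingale differences. By the ergodic theorem and the martingale central limit theorem, it converges in law to a centered normal variable. Its variance $v^2$ is at least the contribution of the state $w$, so
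\[
v^2\ge\mu(w)\,H\,\gamma^3\bar H^2\ge H^2/128>(H/12)^2 .
\]
The limiting probability of \eqref{eq:lsfail} is therefore at least the probability that a standard normal variable is below $-1$, which exceeds $0.15$. By \eqref{eq:tel}, the greedy policy of $Q_{-1}$ has regret at least $2H\Delta\,d^{\hpi}(y)\ge H^2/(18\sqrt n)$. Multiplying the two bounds completes the proof.
\end{proof}

\end{document}
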